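# Treewidth Bounds for Counting Projected Answer Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of Fichte and Hecher for *projected answer set counting* (#PAs) on programs whose primal graph has treewidth $k$. Up to a polynomial factor, the upper bounds are $2^{2^{O(k)}}$ for tight programs, $2^{2^{O(k\log k)}}$ for normal and head-cycle-free programs, and $2^{2^{2^{O(k)}}}$ for disjunctive programs. All three follow from one operation on tables and one counting recurrence.

The lower bounds exclude $2^{2^{o(k)}}$ for tight normal programs and $2^{2^{2^{o(k)}}}$ for disjunctive programs. We obtain both directly from 3-SAT, without any lower bound for quantified formulas. They assume only that 3-SAT on $n$ variables cannot be decided in time $2^{n^{o(1)}}$, a consequence of the exponential time hypothesis assumed originally.

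## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a logic program whose answer sets represent the solutions. Programs usually contain auxiliary atoms, so several answer sets may represent the same solution. The problem #PAs accounts for this. Given a program $\Pi$ and a set $P$ of atoms, it asks for the number of distinct sets $I\cap P$, where $I$ is an answer set of $\Pi$.

Fichte and Hecher [6] studied #PAs parameterized by the treewidth $k$ of the primal graph. Let $\|\Pi\|$ be the size of $\Pi$, and let $\gamma(n)\ge n$ bound the time for multiplying $n$-bit integers. Their main result has two parts.

1. #PAs can be solved in time $O(f(k)\cdot\|\Pi\|\cdot\gamma(\|\Pi\|))$. Here $f(k)=2^{2^{O(k)}}$ for tight programs, $f(k)=2^{3^{k+1.27}k!}$ for normal and head-cycle-free (HCF) programs, and $f(k)=2^{2^{2^{k+3}}}$ for disjunctive programs.
2. The exponential time hypothesis (ETH) excludes time $2^{2^{o(k)}}\|\Pi\|^{o(k)}$ for tight, normal and HCF programs, and time $2^{2^{2^{o(k)}}}\|\Pi\|^{o(k)}$ for disjunctive programs.

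We reprove both parts, including the explicit bounds. Beyond elementary facts, we use only Bodlaender's algorithm and the classical characterization of answer sets of HCF programs.

For the upper bounds, we decide whether one given set $Y\subseteq P$ is a projected answer set by a computation on a tree that reads each bit of $Y$ at exactly one leaf. Sibling subtrees read disjoint bits, so sums and products count the sets $Y$ that lead to each intermediate result.

For the triple exponential lower bound, we name the clauses of a formula by Boolean functions on $O(\log\log n)$ bits. Each true literal then points to one argument at which the name of its clause differs from the name of a falsified clause.

Refutations of ETH were announced in October 2026, with running times of the form $2^{n^{1-o(1)}}$; see [14]. We do not use them. Our lower bounds hold unless 3-SAT can be decided in time $2^{n^{o(1)}}$, so they imply part 2 and remain meaningful if ETH is false.

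**Related Work.** The algorithm of [6] computes tables, purges them, and then applies two nested rounds of inclusion-exclusion. The simplest alternative we know is to translate each class of programs into possibly quantified formulas of small treewidth (see [9] for HCF programs) and apply the work of Capelli and Mengel [3]. They compile formulas into circuits and remove quantifiers by a subset construction.

Our recurrence is also a subset construction in effect, and it resembles running a tree automaton on random input [4]. The saving lies in the proof, which needs no translation, no circuits and no further invariant for projection. Our rows combine the counter-witnesses of Jakl, Pichler and Woltran [11] with the orderings of [6].

The double exponential lower bound uses the binary clause index of Lampis and Mitsou [12], and we claim no novelty for it. For the triple exponential bound, [6] invokes a lower bound for quantified formulas due to Fichte, Hecher and Pfandler [7]; see [13, 15] for earlier bounds of this height. The proof in [7] compresses an arbitrary decomposition by copying variables and synchronizing the copies through binary pointers. Hecher and Kiesel [10] give a compression for programs that uses pointers and the saturation technique of Eiter and Gottlob [5]. We borrow pointers and saturation, but need neither copies nor a general compression theorem. Hecher [8] later sharpened the ETH lower bound for normal programs, which we do not reprove.

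## 2 Preliminaries

**Answer Set Programming (ASP).** A *program* $\Pi$ is a finite nonempty list of *rules*. A rule $r$ consists of disjoint sets of atoms $H_r$, $B_r^+$, $B_r^-$ and is written $\bigvee H_r\leftarrow B_r^+,\neg B_r^-$. We write $\mathrm{at}(r)$ and $\mathrm{at}(\Pi)$ for the atoms that occur.

A set $I$ of atoms *satisfies* $r$ unless $B_r^+\subseteq I$ and $I\cap(H_r\cup B_r^-)=\emptyset$. A *model* satisfies all rules. The *reduct* $\Pi^I$ consists of the rules $\bigvee H_r\leftarrow B_r^+$ for $r\in\Pi$ with $B_r^-\cap I=\emptyset$. The set $I$ is an *answer set* if it is an inclusion-minimal model of $\Pi^I$. Adding a *constraint*, that is, a rule with empty head, just discards the answer sets that violate it.

The digraph $D_\Pi$ on $\mathrm{at}(\Pi)$ has all arcs from $B_r^+$ to $H_r$, for each $r\in\Pi$. The program is *tight* if $D_\Pi$ is acyclic, and *normal* if every head has at most one atom. It is *HCF* if no two atoms of one head lie in the same strong component of $D_\Pi$. Tight programs and normal programs are HCF.

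**Sequences.** A *sequence over $A$* is a list $\sigma$ of distinct atoms from $A$, not necessarily all of them. We also use $\sigma$ for the set of its entries. The restriction $\sigma|_X$ deletes the entries outside $X$. A rule $r$ *proves* $a$ under $\sigma$ if $H_r\cap\sigma=\{a\}$, $B_r^-\cap\sigma=\emptyset$, and every atom of $B_r^+$ occurs in $\sigma$ before $a$.

**Proposition 1** (Ben-Eliyahu and Dechter [1]). *A model $I$ of an HCF program is an answer set if and only if it can be listed as a sequence under which every atom of $I$ is proved by some rule.*

**Tree Decompositions (TDs).** In the *primal graph* of $\Pi$, two atoms are adjacent if they share a rule. A *TD* of a graph is a rooted tree with a *bag* of vertices at each node. Every vertex and every edge must lie in a bag, and the nodes whose bags contain a given vertex must be connected. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD.

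Every clique is contained in a bag. For a graph with $n$ vertices and treewidth $k$, a TD of width $k$ with $O(n)$ nodes can be computed in time $2^{O(k^3)}n$ [2]. Throughout, $k$ is the treewidth of the primal graph.

## 3 Dynamic Programming for Consistency

We first decide whether a program has an answer set.

**Three Classes at Once.** For each class we specify which sequences $\sigma$ are *admissible* and when a rule $r$ *supports* a set $U\subseteq\sigma$. The number $m$ will bound the number of possible table rows.

| Class | Admissible sequences | $r$ supports $U$ under $\sigma$ if | $m$ |
|---|---|---|---|
| tight | sorted by a fixed topological order of $D_\Pi$ | $r$ proves an atom of $U$ | $2^{k+1}\cdot2^{k+2}$ |
| HCF | all | $r$ proves an atom of $U$ | $(k+2)!\cdot2^{k+2}$ |
| disjunctive | sorted by any fixed order | $\sigma\setminus U$ is not a model of $\{r\}^\sigma$ | $2^{k+1}\cdot2^{2^{k+2}}$ |

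Satisfaction of $r$ and support by $r$ are *local*: they depend only on $\sigma|_{\mathrm{at}(r)}$ and $U\cap\mathrm{at}(r)$.

**Lemma 1.** *The following hold for each of the three classes.*

*(a) A set is an answer set of $\Pi$ if and only if it can be listed as an admissible sequence that satisfies $\Pi$ and whose only subset supported by no rule is $\emptyset$.*

*(b) Admissible sequences over $A$ and over $A'$ with the same restriction to $A\cap A'$ are the restrictions of one admissible sequence over $A\cup A'$.*

*Proof.* (a) For disjunctive programs this is the definition, since $I$ satisfies $\Pi$ exactly when it satisfies $\Pi^I$. For HCF programs it is Proposition 1. For tight programs, note in addition that sorting a sequence topologically preserves every proof, because the order puts $B_r^+$ before $H_r$.

(b) If admissible means sorted, sort the union. Otherwise, the common entries cut both sequences into corresponding gaps. Fill each gap with its entries from the first sequence, followed by those from the second. ∎

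**A Tree of Rules.** We use the standard passage from a TD to a branch decomposition [16]. Take a TD of width $k$. For each rule $r$, attach a new leaf with bag $\mathrm{at}(r)$ below a bag containing this clique. Make the tree binary by duplicating bags, delete subtrees without a new leaf, and suppress nodes with one child. Now the leaves are the rules, every inner node has two children, and the bags containing a given atom are still connected.

For a node $t$, let $\Pi_t$ consist of the rules below $t$, and put $A_t=\mathrm{at}(\Pi_t)$. The *boundary* $X_t$ consists of the atoms of $A_t$ that also occur in a rule not below $t$. The root has empty boundary. If $t$ has children $1$ and $2$, then

$$A_t=A_1\cup A_2,\qquad S:=A_1\cap A_2=X_1\cap X_2,\qquad X_t\cap A_i\subseteq X_i. \tag{1}$$

By connectedness, $X_1\cup X_2$ lies in the bag of $t$. In particular, every boundary has at most $k+1$ atoms.

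**Tables.** A *candidate* at $t$ is an admissible sequence $\sigma$ over $A_t$ that satisfies $\Pi_t$. A set $U\subseteq\sigma$ is *unsupported* at $t$ if no rule of $\Pi_t$ supports it. With $[U\ne\emptyset]\in\{0,1\}$ denoting a truth value, put

$$\mathcal F_t(\sigma)=\{(U\cap X_t,\,[U\neq\emptyset]) : U\subseteq\sigma\text{ is unsupported at }t\}.$$

The *row* of $\sigma$ is $(\sigma|_{X_t},\mathcal F_t(\sigma))$. The *table* $\tau_t$ is the set of rows of all candidates at $t$. Call a table *accepting* if it contains the row $(\langle\rangle,\{(\emptyset,0)\})$. By Lemma 1(a), $\Pi$ has an answer set if and only if the root table is accepting.

**Lemma 2.** *The table $\tau_t$ is contained in a set of at most $m$ rows that depends only on $X_t$, the class and the fixed order.*

*Proof.* Over $X_t$ there are at most $2^{k+1}$ sorted sequences. There are at most $(k+2)!$ sequences altogether, since each is a prefix of a permutation.

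The family $\mathcal F_t(\sigma)$ is a subset of $2^{X_t}\times\{0,1\}$, which leaves at most $2^{2^{k+2}}$ possibilities. In the tight and HCF cases, the unsupported sets are exactly the subsets of the set $W$ of atoms of $\sigma$ that no rule of $\Pi_t$ proves. Then $\mathcal F_t(\sigma)$ is determined by $W\cap X_t$ and by whether $W\subseteq X_t$, which leaves at most $2^{k+2}$ possibilities. ∎

One operation computes all inner tables. For a node $t$ with children $1$ and $2$, let

$$\mathcal F_1*\mathcal F_2=\{((V_1\cup V_2)\cap X_t,\ \varepsilon_1\vee\varepsilon_2) : (V_i,\varepsilon_i)\in\mathcal F_i\text{ for }i=1,2,\ V_1\cap S=V_2\cap S\},$$

$$\tau_1\otimes_t\tau_2=\{(\rho|_{X_t},\ \mathcal F_1*\mathcal F_2) : \rho\text{ admissible over }X_1\cup X_2,\ (\rho|_{X_i},\mathcal F_i)\in\tau_i\text{ for }i=1,2\}.$$

**Lemma 3.** $\tau_t=\tau_1\otimes_t\tau_2$.

*Proof.* By locality, an admissible $\sigma$ over $A_t$ is a candidate at $t$ if and only if $\sigma|_{A_1}$ and $\sigma|_{A_2}$ are candidates at the children. Likewise, $U\subseteq\sigma$ is unsupported at $t$ if and only if $U\cap A_i$ is unsupported at $i$ for $i=1,2$. So the unsupported sets at $t$ are the unions $U_1\cup U_2$ of unsupported sets at the children that agree on $S$. By (1), this gives

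$$\mathcal F_t(\sigma)=\mathcal F_1(\sigma|_{A_1})*\mathcal F_2(\sigma|_{A_2}). \tag{2}$$

Taking $\rho=\sigma|_{X_1\cup X_2}$ shows that $\tau_t\subseteq\tau_1\otimes_t\tau_2$.

Conversely, let $\rho$ be admissible over $X_1\cup X_2$, and let $(\rho|_{X_i},\mathcal F_i)$ be the row of a candidate $\sigma_i$ at $i$. By (1), we have $(X_1\cup X_2)\cap A_1=X_1$ and $(A_1\cup X_2)\cap A_2=X_2$. Hence Lemma 1(b) lets us merge $\rho$ with $\sigma_1$, and the result with $\sigma_2$. We obtain a candidate at $t$, and by (2) its row is $(\rho|_{X_t},\mathcal F_1*\mathcal F_2)$. ∎

Computing a leaf table or applying $\otimes_t$ involves at most $k+1$ atoms. Either takes $m^{O(1)}$ steps by direct enumeration.

## 4 Upper and Lower Bounds for #PAs

To count projected answer sets, we count how often each table arises.

**Theorem 1** (Upper Bound). *For each of the three classes and its value of $m$, #PAs can be solved in time $O(8^m\cdot\|\Pi\|\cdot\gamma(\|\Pi\|))$. In particular, $8^m$ can be replaced by $2^{2^{2k+5}}$ for tight programs, by $2^{3^kk!}$ for normal and HCF programs, and by $2^{2^{2^{k+3}}}$ for disjunctive programs.*

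*Proof.* For $Y\subseteq P$, let $\Pi^{(Y)}$ be $\Pi$ with one constraint added for each $a\in P$, namely $\leftarrow\neg a$ if $a\in Y$ and $\leftarrow a$ otherwise. (This program also appears in the membership proof of [6].) We must count the sets $Y$ for which $\Pi^{(Y)}$ has an answer set.

We may assume $P\subseteq\mathrm{at}(\Pi)$. Then all these programs have the primal graph and the digraph of $\Pi$, and corresponding rules have the same atoms. We therefore use the same tree and fixed order for all of them. The boundaries, the operations $\otimes_t$ and the row sets of Lemma 2 do not depend on $Y$.

Let $P_t$ consist of the atoms of $P$ whose added constraint lies below $t$. The table at $t$ depends only on $Y\cap P_t$, and we write it as $\tau_t(Y\cap P_t)$. Put

$$\mathrm{cnt}_t(\tau)=|\{Z\subseteq P_t:\tau_t(Z)=\tau\}|.$$

At a leaf there are at most two sets $Z$ to try. At an inner node, $P_t$ is the disjoint union of $P_1$ and $P_2$. Lemma 3 gives $\tau_t(Z_1\cup Z_2)=\tau_1(Z_1)\otimes_t\tau_2(Z_2)$ for all $Z_i\subseteq P_i$. Hence

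$$\mathrm{cnt}_t(\tau)=\sum_{\tau'\otimes_t\tau''=\tau}\mathrm{cnt}_1(\tau')\cdot\mathrm{cnt}_2(\tau''). \tag{3}$$

The answer is the sum of the counts of the accepting tables at the root.

There are $O(\|\Pi\|)$ nodes. By Lemma 2, each has at most $2^m$ tables with nonzero count, and each count is at most $2^{|P|}$. We evaluate (3) by running once through the at most $4^m$ pairs of child tables, which takes time $4^m m^{O(1)}\gamma(\|\Pi\|)$ per node. Building the tree takes time $2^{O(k^3)}\|\Pi\|^2$. This is within the claimed bound because $m\ge2^k$.

It remains to bound the exponent in $8^m=2^{3m}$. For tight programs, $3m\le2^{2k+5}$. For HCF programs, $3m=12(k+1)(k+2)2^kk!$ is at most $3^kk!$ for all but finitely many $k$, and these affect only the constant factor. For disjunctive programs, $3m\le2^{k+3+2^{k+2}}\le2^{2^{k+3}}$. ∎

**Example 1.** Let $\Pi=\{a\vee b\leftarrow;\ c\leftarrow a;\ c\leftarrow b\}$ and $P=\{c\}$. Put $\Pi$ below one child of the root and the added constraint at the other. At the first child, the answer sets $\{a,c\}$ and $\{b,c\}$ yield the same row $(\langle c\rangle,\{(\emptyset,0)\})$. The root has an accepting table for $Y=\{c\}$ and the empty table for $Y=\emptyset$, each with count one. The projected count is 1.

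**Lower Bound for Tight Programs.** Let $F$ be a 3-CNF formula in which $n$ variables occur. We may assume that it has $\mu$ nonempty clauses, where $4\le\mu=O(n^3)$. In both reductions, the projected answer sets will be exactly the assignments that *falsify* $F$. Thus $F$ is satisfiable if and only if the count is less than $2^n$. Logarithms are binary, and without loss of generality runtime bounds are nondecreasing in $k$.

A *register* $z$ of length $s$ is a set of $s$ *pairs* of atoms $z_h^0,z_h^1$, for $1\le h\le s$. For $q\in\{0,1\}^s$, let $\langle z=q\rangle$ be the set $\{z_1^{q_1},\dots,z_s^{q_s}\}$. Each variable $x$ of $F$ gets a register of length one, also called $x$. The set $P$ consists of the atoms $x_1^1$, and we identify its subsets with assignments.

**Theorem 2** (Lower Bound). *Unless 3-SAT can be decided in time $2^{n^{o(1)}}$, no algorithm solves #PAs in time $2^{2^{o(k)}}\|\Pi\|^{O(k)}$, even for programs that are both tight and normal.*

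*Proof.* Let $s=\lceil\log\mu\rceil$. Repeating clauses if necessary, name them $C_c$ for $c\in\{0,1\}^s$. Take one more register $z$ of length $s$. For each pair $u,u'$ of each register, write the rules $u\leftarrow\neg u'$ and $u'\leftarrow\neg u$. Whenever setting $x$ to $v$ makes a literal of $C_c$ true, add the constraint

$$\leftarrow\langle z=c\rangle,\langle x=v\rangle.$$

This program is tight and normal, and it is built in polynomial time. Its answer sets correspond to the choices of an assignment and a name $c$ such that the assignment falsifies $C_c$.

A path with one bag for each variable $x$, containing the registers $x$ and $z$, shows that $k\le2s+1=O(\log n)$. The assumed algorithm would decide $F$ in time $2^{2^{o(\log n)}}\cdot2^{O(\log^2n)}\le2^{n^{o(1)}}$. ∎

**Lower Bound for Disjunctive Programs.** We can no longer afford a register for the name of the falsified clause. We store only pointers into this name.

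**Theorem 3** (Lower Bound). *Unless 3-SAT can be decided in time $2^{n^{o(1)}}$, no algorithm solves #PAs for disjunctive programs in time $2^{2^{2^{o(k)}}}\|\Pi\|^{O(k)}$.*

*Proof.* Let $s=\lceil\log\log\mu\rceil\ge1$. Repeating clauses if necessary, name them $C_c$, where $c$ ranges over *all functions* $\{0,1\}^s\to\{0,1\}$. There are between $\mu$ and $\mu^2$ names. List the literal occurrences as $(x_i,v_i,c_i)$ for $1\le i\le N$, meaning that occurrence $i$ lies in $C_{c_i}$ and is true when the variable $x_i$ has value $v_i$. List the occurrences of each variable consecutively.

*Pointers.* Consider an assignment $\alpha$ and pointers $\vec q=(q_1,\dots,q_N)$ with $q_i\in\{0,1\}^s$. Say that each occurrence $i$ that is true under $\alpha$ *forbids* the entry $(q_i,c_i(q_i))$. Call $(\alpha,\vec q)$ *good* if there is no $p\in\{0,1\}^s$ for which both $(p,0)$ and $(p,1)$ are forbidden. We claim that

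$$\alpha\text{ falsifies }F\iff(\alpha,\vec q)\text{ is good for some }\vec q. \tag{4}$$

If $\alpha$ falsifies $C_c$, then every true occurrence $i$ has $c_i\ne c$. Choose $q_i$ with $c_i(q_i)\neq c(q_i)$, and choose the other pointers arbitrarily. Then no entry $(p,c(p))$ is forbidden.

Conversely, if $(\alpha,\vec q)$ is good, choose a function $c$ such that no entry $(p,c(p))$ is forbidden. A true occurrence $i$ in $C_c$ would forbid $(q_i,c(q_i))$, so $\alpha$ falsifies $C_c$. This proves (4).

*The program.* Take registers $z_1,\dots,z_N$ and $y$ of length $s$, and atoms $e_i^\beta$ for $0\le i\le N$ and $\beta\in\{0,1\}$. In the following rules, $1\le i\le N$, $v,\beta\in\{0,1\}$ and $p,q\in\{0,1\}^s$:

$$
\begin{aligned}
&\text{(guess)} && u\vee u'\leftarrow && \text{for each pair }u,u'\text{ of each register},\\
&\text{(start)} && e_0^\beta\leftarrow\\
&\text{(step)} && e_i^\beta\leftarrow e_{i-1}^\beta,\langle x_i=v\rangle,\langle z_i=q\rangle,\langle y=p\rangle && \text{whenever }(v,q,\beta)\neq(v_i,p,c_i(p)),\\
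&\text{(saturate)} && u\leftarrow e_N^\beta && \text{for each atom }u\text{ of }y.
\end{aligned}
$$

Call this negation-free program $\Pi^+$. Obtain $\Pi$ by adding $\leftarrow\neg u$ for each atom $u$ of $y$. The answer sets of $\Pi$ are the minimal models of $\Pi^+$ that contain all atoms of $y$.

*Correctness.* The atoms of the variable registers and of the $z_i$ occur in heads only in (guess). A minimal model therefore contains exactly one atom of each of their pairs. On these registers it equals

$$K=\bigcup_x\langle x=\alpha(x)\rangle\ \cup\ \bigcup_i\langle z_i=q_i\rangle$$

for some $(\alpha,\vec q)$. By (4), it suffices to show that such a set $K$ extends to an answer set if and only if $(\alpha,\vec q)$ is good. The closure of $K\cup\langle y=p\rangle$ under (start) and (step) is

$$M_p=K\cup\langle y=p\rangle\cup\{e_i^\beta:\text{none of the occurrences }1,\dots,i\text{ forbids }(p,\beta)\}.$$

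Suppose that both $(p,0)$ and $(p,1)$ are forbidden. Then $M_p$ contains neither $e_N^0$ nor $e_N^1$, so it is a model of $\Pi^+$. Every model containing $K$ and all atoms of $y$ properly contains $M_p$. Hence no answer set contains $K$.

Suppose instead that $(\alpha,\vec q)$ is good. The set consisting of $K$, all atoms of $y$ and all $e_i^\beta$ is a model of $\Pi^+$. Take a minimal model $M$ inside it. By (guess), $M$ contains $K$ and some $\langle y=p\rangle$, and thus contains $M_p$. By goodness, $M_p$ contains some $e_N^\beta$. By (saturate), $M$ contains all atoms of $y$, so it is an answer set.

*Width and time.* For $i=1,\dots,N$, form a bag from the registers $x_i,z_i,y$ and the four atoms $e_{i-1}^0,e_{i-1}^1,e_i^0,e_i^1$. Every rule fits in a bag, and the bags containing a given atom are consecutive. Hence $k\le4s+5=O(\log\log n)$.

Since $N\le3\mu^2$ and $2^s\le2\log\mu$, the program is built in polynomial time. The assumed algorithm would decide $F$ in time

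$$2^{2^{2^{o(\log\log n)}}}\cdot n^{O(\log\log n)}\le2^{n^{o(1)}}.\qquad∎$$

Theorem 1 gives part 1 of the result stated in the introduction. A $2^{n^{o(1)}}$-time algorithm for 3-SAT contradicts ETH, so Theorems 2 and 3 give part 2.

## 5 Conclusions

The upper bounds of [6] for #PAs follow from one operation on tables and recurrence (3). The program classes differ only in the definitions of admissibility and support, and hence in the number of rows. The lower bounds follow from two explicit programs whose projected answer sets are the falsifying assignments of a formula. Both programs come with decompositions that are paths, so Theorems 2 and 3 also hold with pathwidth in place of treewidth, under the same assumption on 3-SAT.

## References

[1] R. Ben-Eliyahu and R. Dechter. Propositional semantics for disjunctive logic programs. *Ann. Math. Artif. Intell.* 12:53–87, 1994.

[2] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6):1305–1317, 1996.

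[3] F. Capelli and S. Mengel. Tractable QBF by knowledge compilation. *STACS*, 2019. Preprint: Knowledge compilation, width and quantification, arXiv:1807.04263.

[4] S. Cohen, B. Kimelfeld and Y. Sagiv. Running tree automata on probabilistic XML. *PODS*, 2009.

[5] T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell.* 15:289–323, 1995.

[6] J. K. Fichte and M. Hecher. Treewidth and counting projected answer sets. *LPNMR*, 2019. arXiv:1903.11316.

[7] J. K. Fichte, M. Hecher and A. Pfandler. Lower bounds for QBFs of bounded treewidth. *LICS*, 2020. arXiv:1910.01047.

[8] M. Hecher. Characterizing structural hardness of logic programs: What makes cycles and reachability hard for treewidth? *AAAI*, 2023. arXiv:2301.07472.

[9] M. Hecher. Treewidth-aware reductions of normal ASP to SAT: Is normal ASP harder than SAT after all? *Artif. Intell.* 304, 2022. arXiv:2210.03553.

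[10] M. Hecher and R. Kiesel. On the structural hardness of answer set programming: Can structure efficiently confine the power of disjunctions? *AAAI*, 2024. Extended version: arXiv:2402.03539.

[11] M. Jakl, R. Pichler and S. Woltran. Answer-set programming with bounded treewidth. *IJCAI*, 2009.

[12] M. Lampis and V. Mitsou. Treewidth with a quantifier alternation revisited. *IPEC 2017*, LIPIcs 89, 26:1–26:12.

[13] D. Marx and V. Mitsou. Double-exponential and triple-exponential bounds for choosability problems parameterized by treewidth. *ICALP*, 2016.

[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[15] G. Pan and M. Y. Vardi. Fixed-parameter hierarchies inside PSPACE. *LICS*, 2006.

[16] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52(2):153–190, 1991.
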